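# Smoothing Along a Thesaurus as Well as Any Other Method: Depth and the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Abe estimate the distribution of the nouns in a case slot by smoothing their frequencies along a thesaurus. We ask whether there is a best way of doing so: a single method which, on every distribution, is almost as accurate as any method that looks only at the thesaurus and the frequencies. For a flat list of words such methods are known, and their excess loss is polynomially small in the sample size $n$. We determine the worst-case excess loss over regular thesauri of each depth $d$. For $2\le d\le\log^*n$ it is $L^{-2}$ up to a power of $\log L$, where $L$ is the $(d-1)$-fold logarithm of $n$. For $d\ge\log^*n$ it has the exact order $\log(2+d-\log^*n)$. The excess loss therefore vanishes precisely when $\log^*n-d\to\infty$. None of the constants depends on the depth or on the number of nouns.

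**Keywords:** Thesaurus, Smoothing, Competitive Estimation, Good–Turing Estimation, Iterated Logarithm

## 1 Introduction

We consider how well a thesaurus can be exploited when estimating which nouns fill a case slot. The method of (Li & Abe 95) selects a cut of the thesaurus by the MDL principle and spreads probability evenly within each class. One could also average over cuts, change the penalty, or discount the frequencies level by level. All these methods look at nothing but the tree and the frequencies, and different methods suit different distributions. Our question is whether one method can be nearly as accurate as *all* of them on *every* distribution, however many nouns there are.

Earlier guarantees fall into two groups. Those in the first compare an estimator with the best member of a model class (Barron & Cover 91), and it is in this sense that Li and Abe call MDL near optimal. Those in the second compare it with the best of all estimators that ignore the names of the words (Robbins 51). For a flat vocabulary, (Orlitsky & Suresh 15) proved that the least excess Kullback–Leibler loss lies between $n^{-2/3}$ and $n^{-1/2}$, up to logarithmic factors. The lower rate was attained in (Han et al. 25), up to logarithms of $n$ and of the vocabulary size. There is related work on $\ell_1$ loss (Valiant & Valiant 16), on $n$-gram tables (Falahatgar et al. 20), and on empirical Bayes methods under general symmetries (Wu et al. 25). The present paper belongs to the second group. Its subject is the dependence of the answer on the depth of a hierarchy.

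We find that every level of the thesaurus costs one exponentiation of the sample size. To guarantee excess loss $\varepsilon$ at depth $d\ge2$, a tower of $d-1$ exponentials with $\varepsilon^{-1/2+o(1)}$ on top is necessary and sufficient. Beyond depth $\log^*n$ the excess loss does not vanish, but it grows only with the logarithm of the remaining depth. The upper bounds come from a recursive method that pools sibling classes. The lower bounds come from thesauri in which the observed frequencies serve as fingerprints of the classes.

## 2 The Problem Setting

### 2.1 Thesauri and Data

A thesaurus is a finite rooted tree whose leaves, of height 0, are the nouns. It is *regular of depth $d$* if the root has height $d$ and each node of height $h\ge1$ has $b_h\ge1$ children, all of height $h-1$. We write $G$ for its automorphism group.

For a fixed verb and slot, let $P$ be the distribution of the nouns. As in (Han et al. 25), the sample size is Poisson with known mean $n$. The frequencies $Y_x$ are then independent Poisson variables with *intensities* $\lambda_x=nP(x)$. We write $Y_v$ and $\Lambda_v$ for the total frequency and intensity below a node $v$. A method $Q$ maps $Y$ to a distribution, and its risk is
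$$R(Q,P)=E\,D(P\,\|\,Q(Y)),$$
where $D$ is the Kullback–Leibler divergence in nats.

### 2.2 Symmetric Methods

A method is *symmetric* if $Q(gY)=gQ(Y)$ for all $g\in G$, that is, if it ignores the names of the nouns and classes. Li and Abe's algorithm Find-MDL and the variants mentioned above are symmetric. Let
$$R^*(P)=\min_{Q\text{ symmetric}}R(Q,P).$$
The minimizer, which we call the *oracle*, may be tailored to $P$. We assume regularity because an irregular tree may have no nontrivial automorphism, and the oracle could then output $P$ itself.

The oracle has a standard Bayesian description. Move $P$ by a uniformly random $g\in G$. This leaves the risk of a symmetric method unchanged. The posterior mean minimizes the average risk and is itself symmetric, so it is the oracle.

### 2.3 The Regret

We study the *regret*
$$\rho_d(n)=\sup_{T}\ \inf_Q\ \sup_P\ \big[R(Q,P)-R^*(P)\big],$$
where $T$ ranges over regular thesauri of depth $d$ and $Q$ over all methods. Since $b_h=1$ is allowed, $\rho_d(n)$ is nondecreasing in $d$.

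Let $\ln^{(j)}$ and $\exp^{(j)}$ denote $j$-fold iterates, and let $\log^*n$ be the least $j$ with $\ln^{(j)}n\le1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1** *The following hold for all $n$ above an absolute constant.*

*(a) If $2\le d\le\log^*n$ and $L=\ln^{(d-1)}n$, then*
$$\frac{c}{L^2}\le\rho_d(n)\le\frac{C(1+\ln L)^C}{L^2}.$$

*(b) If $d\ge\log^*n$, then*
$$c\ln(2+d-\log^*n)\le\rho_d(n)\le C\ln(2+d-\log^*n).$$

*In particular, $\rho_{d(n)}(n)\to0$ if and only if $\log^*n-d(n)\to+\infty$.*

Section 3 gives the upper bounds and Section 4 the lower bounds.

## 3 An Estimation Method Based on Pooling

### 3.1 Calculating the Regret

Put $\varphi(a,b)=a\ln(a/b)-a+b$. This function is nonnegative, convex in $a$, homogeneous of degree one, and at most $(a-b)^2/b$.

Our method symmetrically assigns a positive weight $\theta_x$ to each noun and then normalizes. For the analysis, let $\lambda$ be moved by a uniformly random automorphism, and put $\theta^*=E[\lambda\mid Y]$. We have $\sum_x\varphi(\lambda_x,\theta_x)=nD(P\|Q)+\varphi(n,\sum_x\theta_x)$ and $\sum_x\theta^*_x=n$. Hence
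$$n\big[R(Q,P)-R^*(P)\big]\le E\sum_x\big[\varphi(\lambda_x,\theta_x)-\varphi(\lambda_x,\theta^*_x)\big]=E\sum_x\varphi(\theta^*_x,\theta_x).\tag{1}$$
The *cost* of a set of nouns, which may depend on $Y$, is its share of the last expression. Jensen's inequality gives two facts.

**(F1)** A cost can only increase if the conditioning in $\theta^*$ is enlarged.

**(F2)** Call a set of nouns a *block* if it lies in one orbit of the automorphisms that preserve $Y$. Both $\theta^*$ and $\theta$ are constant on blocks. So the cost of a disjoint union of blocks $B$ is at most $E\sum_B\varphi(\lambda(B),\theta(B))$.

### 3.2 Shapes and Pooling

The *shape* $s$ of a subtree is its frequency vector up to isomorphism, and its size $|s|$ is its total frequency. A *type* $e$ is a frequency vector with one marked noun, again up to isomorphism. Adding an occurrence of the marked noun produces a shape $e^+$. Let $\mu(e)$ be the number of occurrences in $e^+$ whose removal, with their noun marked, gives back $e$. Thus $\sum_{e:\,e^+=s}\mu(e)=|s|$.

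For fixed intensities, let $\lambda(e)$ be the total intensity of the nouns that have type $e$ in the observed subtree. From $\lambda_x\Pr(Y=y)=(y_x+1)\Pr(Y=y+1_x)$ we get
$$E\,\lambda(e)=\mu(e)\Pr(\text{the shape is }e^+).\tag{2}$$

Now consider a node $v$, and let $\Phi(s)$ count its children of shape $s$. The *Good–Turing rule*, which extends (Good 53) from words to subtrees, shares the weight
$$\mu(e)\,\big(\Phi(e^+)+1\big)\tag{3}$$
evenly among all nouns that have type $e$ within their own child of $v$.

| Class | Frequencies | Shape |
|---|---|---|
| BIRD | crow 2, eagle 1, swallow 0 | {2,1} |
| INSECT | bee 1, bug 1, ant 0 | {1,1} |
| AIRCRAFT | jet 1, helicopter 1, glider 0 | {1,1} |

Table 1: Three sibling classes

In Table 1, for example, 'bee,' 'bug,' 'jet' and 'helicopter' have the same type $e$, with $e^+=\{2,1\}$ and $\mu(e)=2$. They share the weight $2(1+1)=4$.

A *pooling rule with threshold $\tau$* assigns weights to the nouns below those children of $v$ whose frequency is less than $\tau$. In the next four lemmas, $v$ is treated as a thesaurus on its own, with arbitrary intensities of unknown total $\Lambda$. The integer $t$ is sufficiently large, and $\ell=\ln t$.

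**Lemma 1** *At height $h$, the Good–Turing rule with threshold $\tau$ costs at most $\tau e^{-\tau}\Lambda+5\tau\nu$, where $\nu$ is the number of types of size below $\tau$. We have $\nu=\tau$ if $h=1$, and $\nu\le\tau(h+1)^\tau$ in general.*

At the two lowest heights, obtaining the exponent 2 requires finer rules.

**Lemma 2** *At height 1 there is a symmetric pooling rule with threshold $t^2$ and cost at most $C\Lambda/t^2+t\ell^C$.*

**Lemma 3** *At height 2 there is a symmetric pooling rule with threshold $t^3$ and cost at most $C\Lambda/t^2+\exp(t\ell^C)$.*

Lemma 2 is a version of the bound in (Han et al. 25). We prove it because we need it with $\Lambda$ unknown and with no dependence on $b_1$.

For deep thesauri we also use the *branching rule*, which treats a whole subtree of height $k$. Call a node *seen* if its frequency is positive. A seen noun gets weight $Y_x$. At a seen internal node $w$ with $m_w$ seen children, the nouns below the unseen children evenly share the weight $m_w-1+1/k$.

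**Lemma 4** *The branching rule, applied whenever the subtree is seen, costs at most $(\ln k+8)\Lambda$.*

### 3.3 The Algorithm

The algorithm has a base height $k$ and thresholds $\tau_k,\dots,\tau_d$. It is first called on the root.

```
algorithm Pool(v)
1. h := the height of v
2. if h = k then
3.    apply the base rule to v
4. else
5.    apply the pooling rule with threshold τ_{h-1} at v
6.    for each child u of v with Y_u ≥ τ_{h-1}: Pool(u)
```

Figure 1: The algorithm Pool

In the *shallow setting*, $k=0$ and the base rule is $\theta_x=Y_x$. Heights 1 and 2 use Lemmas 2 and 3. We take $\tau_0=t^2$, $\tau_1=t^3$ and $\tau_2=\lceil t^2\exp(t\ell^C)\rceil$, with the constant of Lemma 3.

In the *deep setting*, let $d'=d-\log^*n\ge0$ and let $C_0$ be a large integer constant. We take $k=\min(d,2d'+C_0)$ and $\tau_k=2d'+C_0+2$, and the base rule is the branching rule. If $k=d$ and the sample is empty, we output the uniform distribution, as the oracle does.

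In both settings, every remaining height uses the Good–Turing rule and
$$\tau_h=2^{\tau_{h-1}^2}.\tag{4}$$
A node needs exponentially more data than its children before their shapes begin to repeat, and this is the source of the tower. The following proposition, together with the four lemmas, is proved in Appendix A.

**Proposition 1** *The upper bounds of Theorem 1 hold, and Pool attains them.*

## 4 Hard Thesauri

The oracle knows $P$ up to an automorphism. If the tree has few automorphisms, a small part of the data tells the oracle which class is which. Rapidly increasing branching numbers give such a tree with very few levels.

**Lemma 5** *Let $L\ge1$, $m\ge1$ and $1\le M_0\le\exp^{(m)}(L)$. There is a regular tree $T'$ of depth $m$ with $M\in[M_0/2,M_0]$ leaves whose automorphism group $G'$ satisfies $\ln|G'|\le4LM$.*

### 4.1 Construction 1

Let $d$ and $L$ be as in Theorem 1(a). Let $A\ge2$ be a constant and put $r=\lceil AL\rceil$. Apply Lemma 5 with $m=d-1$ and $M_0=n/(32A^2r^3)$. This is at least 1 for large $n$, since $L\le\ln n$.

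Turn each leaf $i$ of $T'$ into a class of $2r$ nouns, indexed by $\pm1,\dots,\pm r$. With $N=2rM$ and $\delta=\sqrt{N/n}$ we have
$$\frac1{128A^4L^2}\le\delta^2\le\frac1{16A^2r^2}.$$
For bits $\sigma_{ij}\in\{0,1\}$ define
$$P_\sigma(i,\pm j)=\frac{1\pm(Aj+\sigma_{ij})\delta}{N}.$$
All these probabilities lie in $[1/(2N),3/(2N)]$. The spacing $A$ lets the oracle rank the nouns within a class, while the bits cannot be learned reliably from the data.

**Proposition 2** *For every method, the average of $R(Q,P_\sigma)$ over $\sigma$ is at least $c_0\delta^2$, where $c_0>0$ does not depend on $A$. For every $\gamma>0$ there is an $A$ such that $R^*(P_\sigma)\le\gamma\delta^2$ for all $\sigma$ and all $n\ge n_0(\gamma)$.*

Taking $\gamma=c_0/2$ proves the lower bound in Theorem 1(a). Smaller values of $\gamma$ show that the oracle can win by any constant factor. Lemma 5 and Proposition 2 are proved in Appendix B.

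### 4.2 Construction 2

Let $k=d-\log^*n\ge1$. Apply Lemma 5 with $L=1$, $m=\log^*n$ and $M_0=n/2$, and attach a complete binary tree of height $k$ to each leaf $i$ of $T'$.

Independently for each $i$, draw $\sigma_i$ uniformly from $\{1,\dots,k\}$. Then draw a uniformly random pair of nouns below $i$ whose lowest common ancestor has height $\sigma_i$. Let $P$ be uniform on the $2M$ chosen nouns. When only one noun of a pair is seen, the data say nothing about $\sigma_i$, but the oracle is left with little uncertainty about it.

**Proposition 3** *On this thesaurus, every method $Q$ has $\sup_P[R(Q,P)-R^*(P)]\ge(\ln k-11)/10$.*

The proof is in Appendix C. By part (a) and monotonicity, we also have $\rho_d(n)\ge\rho_{\log^*n}(n)\ge c$ for $d\ge\log^*n$. The two bounds together give the lower bound in Theorem 1(b).

## 5 Conclusions

We have determined how closely one method can match all symmetric methods on a regular thesaurus: (1) each level costs one exponentiation of the sample size; (2) the regret ceases to vanish at depth $\log^*n$; (3) beyond that depth it grows logarithmically. Since $\log^*n\le4$ for any real corpus, this supports committing to a model class such as the tree cut models when the thesaurus is deep.

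The results have some limitations. A power of $\ln L$ separates the bounds in Theorem 1(a). The lower bounds concern the worst thesaurus of each depth, not a particular one such as WordNet. The rule in Lemma 3 uses exhaustive search, and we make no claim about its efficiency.

## A Proof of Proposition 1

We write $\mathrm{Poi}(\lambda,y)=e^{-\lambda}\lambda^y/y!$. We use the Chernoff bound $e^{-\varphi(y,\lambda)}$ for either Poisson tail at $y$. In particular,
$$\Pr(Y_j\le\tau)\le e^{-\Lambda_j/3}\quad\text{if }\Lambda_j\ge4\tau.\tag{5}$$

### A.1 Proof of Lemma 1

List the $m$ occurrences in a child from left to right. Its shape is determined by the heights of the lowest common ancestors of consecutive occurrences. So there are at most $h^{m-1}$ shapes of size $m$, and each equals $e^+$ for at most $m$ types. This bounds $\nu$.

The nouns of one type $e$ form a block, so by (F2) we may fix the intensities. Let $w_j$ be the value of $\lambda(e)$ in child $j$, let $S=\sum_jw_j$, and let $\tilde S$ be the weight (3). Let $I_j$ indicate that child $j$ has shape $e^+$. Then $w_jI_j=0$, and $Ew_j=\mu(e)EI_j$ by (2). By independence of the children, with $0/0=0$,
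$$\sum_{j\ne i}E\frac{w_iw_j}{\tilde S}=Ew_i\sum_{j\ne i}E\frac{I_j}{\sum_{l\ne i}I_l}\le Ew_i,$$
$$\sum_jE\frac{w_j^2}{\tilde S}\le\sum_j\Lambda_j\,E\frac{I_j}{\sum_lI_l}\le4\tau+\sum_{j:\Lambda_j>4\tau}\Lambda_jEI_j .$$
Since $E\tilde S=ES+\mu(e)\le ES+\tau$, we obtain
$$E\varphi(S,\tilde S)\le E\frac{S^2}{\tilde S}-2ES+E\tilde S\le5\tau+\sum_{j:\Lambda_j>4\tau}\Lambda_jEI_j .$$
Sum over $e$. Each shape occurs as $e^+$ at most $\tau$ times, and (5) finishes the proof. □

### A.2 Tools for Lemmas 2 and 3

The first tool says that the oracle learns little about one child from the others. Comparisons of this kind appear in (Greenshtein & Ritov 09; Han & Niles-Weed 24; Han et al. 25), and we follow their strategy of using a one-child rule as an intermediary.

**Lemma 6** *Take $M$ independent pairs $(U_j,\psi_j)$, with $\psi_j\in[0,1]$ and $U_j$ discrete of finite entropy. Put $\kappa=\sum_u\max_j\Pr(U_j=u)$. After the pairs have been put in uniformly random order,*
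$$\sum_iE\big(E[\psi_i\mid U_1,\dots,U_M]-E[\psi_i\mid U_i]\big)^2\le\kappa(1+\ln M).$$

*Proof.* Draw conditionally independent bits $Z_i$ with means $\psi_i$, and put $W_i=(U_i,Z_i)$. By Pinsker's inequality and subadditivity of entropy, twice the left side is at most
$$\sum_iH(Z_i|U_i)-H(Z|U)\le\sum_iH(W_i)-H(W)=\sum_iI(W_i;W_1,\dots,W_{i-1}).$$
The $i$th term is at most the information between $W_i$ and the original indices of the first $i-1$ pairs.

Let $F_j$ be the law of $W$ for original index $j$, and let $\bar F$ be the average of these laws. That information equals $E\,D(F_S\|\bar F)$, where $F_S$ is the average over a random set $S$ of $m=M-i+1$ indices. Bounding $D$ by $\chi^2$, and using the variance bound for sampling without replacement, gives
$$E\,D(F_S\|\bar F)\le\frac1m\sum_w\frac{M^{-1}\sum_jF_j(w)^2}{\bar F(w)}\le\frac1m\sum_w\max_jF_j(w)\le\frac{2\kappa}m .$$
Now sum over $m$. □

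The second tool concerns clipped ratios. Let $\pi$ be the projection onto an interval that contains 0 and lies in $[-K,K]$. Set $\pi(\alpha'/\beta')=0$ when $\beta'\le0$. For $\beta>0$,
$$|\pi(\alpha'/\beta')-\pi(\alpha/\beta)|\le\frac{|\alpha'-\alpha|+4K|\beta'-\beta|}{\beta}.\tag{6}$$
This is clear if $|\beta'-\beta|\ge\beta/2$. Otherwise, replacing $\alpha$ by $\alpha'$ costs at most $|\alpha'-\alpha|/\beta$. The two remaining values agree if $|\alpha'/\beta'|\ge2K$, and differ by at most $2K|\beta'/\beta-1|$ if not.

The two proofs share the following conventions. The threshold, $t^2$ or $t^3$, is denoted by $\tau$, and $y_0=\lceil\ell^{10}\rceil$. A quantity is *negligible* if it is at most $t^Ce^{-c\ell^2}\Lambda$.

Children of frequency below $y_0$ are treated by the Good–Turing rule. Apart from a negligible term, this costs $\ell^C$ at height 1 and $\exp(\ell^C)$ at height 2. It remains to treat the *medium* children, whose frequency is in $[y_0,\tau)$.

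Call a child *ordinary* if its intensity is in $[1,4\tau]$. There are $M\le\Lambda$ ordinary children. By (5) and the bound $\Pr(Y_j\ge y_0)\le\Lambda_j^{y_0}/y_0!$,
$$\sum_{j\text{ not ordinary}}t^C(1+\Lambda_j)^2\Pr(y_0\le Y_j\le\tau)\quad\text{is negligible.}\tag{7}$$
By (F1) we may tell the oracle the position of each child that is not ordinary. The ordinary children then occupy the other positions in uniformly random order.

Both rules below split a medium child into at most $\tau$ blocks, with weights in $[t^{-10},5\tau]$. By (F2), applied inside each child, and (7), the medium children that are not ordinary have negligible cost. We may therefore assume $M\ge1$.

### A.3 Proof of Lemma 2

*The rule.* Fix a medium frequency $y$. Put $w=\lfloor\sqrt y/\ell^4\rfloor$ and $p=\lceil\ell^2\rceil$. On the integers, the triangular kernel $u(z)=\max(w-|z|,0)/w^2$ has Fourier transform $\hat u\in[0,1]$, and $1-\hat u(\omega)\le w^2\omega^2$.

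Let $a$ be the kernel with $\hat a=1-(1-\hat u)^p$, the classical iterated 'twicing' kernel. It vanishes for $|z|>pw$. Write $\Delta a(z)=a(z+1)-a(z)$. Since $0\le\hat a\le p\hat u$, Parseval's identity gives
$$\sum_za(z)^2\le p^2/w,\qquad\sum_z\Delta a(z)^2\le2p^2/w^3.\tag{8}$$

For a noun of frequency $y$, let $\tilde f(z)=\sum_xa(z-Y_x)$, summed over all the *other* nouns. With $\pi$ the projection onto $[-\ell\sqrt y,\ell\sqrt y]$, give the noun the weight
$$\theta=y+1+\pi\big((y+1)\Delta\tilde f(y)/\tilde f(y)\big).$$
As $\theta\ge y/2$, we have $\varphi(\theta^*,\theta)\le2(\theta^*-\theta)^2/y$.

Let $J=[y+1-\ell\sqrt y,\ y+1+\ell\sqrt y]$, which lies in $[1,4\tau]$. For $|z-y|\le pw+1$,
$$\mathrm{Poi}(\lambda,z)\le2\,\mathrm{Poi}(\lambda,y)\quad(\lambda\in J),\qquad\mathrm{Poi}(\lambda,z)\le\lambda e^{-c\ell^2}\quad(\lambda\notin J).\tag{9}$$
In the first case, the ratio is a product of $O(\sqrt y/\ell^2)$ factors, each $1+O(\ell/\sqrt y)$. In the second, use $\mathrm{Poi}(\lambda,z)\le\lambda\,\mathrm{Poi}(\lambda,z-1)$ and the Chernoff bound.

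*The oracle.* Let $f(z)=\sum_{j\text{ ordinary}}\mathrm{Poi}(\lambda_j,z)$. Given only its own frequency $y$, the mean intensity at an ordinary position is $(y+1)f(y+1)/f(y)$. The point of $J$ nearest to this mean is
$$\theta^\circ=y+1+\pi\big((y+1)\Delta f(y)/f(y)\big).$$

For an ordinary medium noun, let $\lambda'$ be the point of $J$ nearest to its intensity $\lambda$. By (9), the expected sum of $(\lambda-\lambda')^2$ over these nouns is negligible. By Jensen's inequality the same holds for the squared conditional expectations of $\lambda-\lambda'$.

Apply Lemma 6 with $U$ the frequency. Take $\psi=(\lambda'-\min J)/(2\ell\sqrt y)$ for medium nouns and $\psi=0$ otherwise. Here $\kappa\le Ct$, because $\mathrm{Poi}(\lambda,z)\le z^{-1/2}$ for $z\ge1$, and $\mathrm{Poi}(\lambda,z)\le(e/4)^z$ for $z\ge16\tau$. Summing over ordinary medium nouns, we get
$$E\sum\frac{(\theta^*-\theta^\circ)^2}{y}\le C\ell^2t(1+\ln\Lambda)+\text{negligible}\le\frac{C\Lambda}{t^2}+t\ell^C,\tag{10}$$
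where we used $\ln\Lambda\le4\ell+\Lambda/t^4$.

*The estimate.* It remains to bound $E\sum(\theta-\theta^\circ)^2/y$ over the same nouns. Each term is at most $4\ell^2$. So the frequencies $y$ with $f(y)<\Lambda t^{-10}$ contribute at most $\Lambda/t^2$ in all. For any other $y$, a negligible quantity is at most $e^{-c\ell^2}f(y)$.

For $\lambda\in J$, Fourier inversion gives, with the supremum taken over the period centered at 0,
$$\|a*\mathrm{Poi}(\lambda,\cdot)-\mathrm{Poi}(\lambda,\cdot)\|_\infty\le\sup_{\omega}(w^2\omega^2)^pe^{-\lambda(1-\cos\omega)}\le(Cpw^2/y)^p\le e^{-p}.$$
Together with (9), this shows that $\sum_xE\,a(z-Y_x)$, summed over all nouns, differs negligibly from $f(z)$ for $z=y,y+1$.

The sum $\tilde f(y)$ omits one noun and is independent of that noun's frequency. Its mean squared deviation from $\sum_xE\,a(y-Y_x)$ is the sum of the variances of the included terms and the squared mean of the omitted term. This is at most $\sum_xE\,a(y-Y_x)^2$. The same argument applies to $\Delta\tilde f(y)$. By (8) and (9), at the point $y$,
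$$E(\tilde f-f)^2\le\frac{\ell^Cf}{y^{1/2}}+e^{-c\ell^2}f^2,\qquad E(\Delta\tilde f-\Delta f)^2\le\frac{\ell^Cf}{y^{3/2}}+e^{-c\ell^2}f^2.$$
The expected number of ordinary nouns with frequency $y$ is $f(y)$. By (6), they contribute at most $\ell^C/\sqrt y$ plus a negligible term. Summing over $y<t^2$ and adding (10) proves the lemma. □

### A.4 Proof of Lemma 3

The shape of a child is now an integer partition, namely the multiset of its positive frequencies. We use one published estimate, the worst-case pattern redundancy bound of (Acharya et al. 13):
$$\sum_{|s|=m}\ \sup_P\ \Pr(m\text{ independent draws from }P\text{ have shape }s)\le\exp\big(Cm^{1/3}\ln^C(m+2)\big).\tag{11}$$
The supremum is over all discrete distributions.

Let $F_j$ be the law of the shape of the ordinary child $j$, and let $\bar F$ be the average of these laws. Condition on the size, and bound the probability of each size $m\ge16\tau$ by $(e/4)^m$. Then (11) yields
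$$\kappa=\sum_s\max_jF_j(s)\le\exp(t\ell^C).$$
Put $\eta=t^{-10}$.

**Lemma 7** *There is a linear space $V$ of summable functions on partitions, with $\dim V\le\exp(t\ell^C)$, such that the law of the shape is within $\ell_1$ distance $\eta$ of $V$ whenever the total intensity is at most $4t^3$.*

*Proof.* Let $\gamma=t^{-20}$. Treat every occurrence of a noun of intensity at most $\gamma$ as a separate part of size 1. This changes the law by at most $8t^3\gamma$, and these nouns now enter only through their total intensity. Round that total down to a multiple of $\gamma$. Do the same for each of the at most $4t$ intensities above $t^2$. The law changes by at most $2(4t+1)\gamma$, and there are at most $\exp(Ct\ell)$ possible lists of rounded values.

At most $m=4t^{23}$ nouns remain, with intensities in $[0,t^2]$. The map $z\mapsto\mathrm{Poi}(z,\cdot)$ is an entire function into $\ell_1$, with norm $e^{|z|-\operatorname{Re}z}$. This norm is at most $C$ on each disc $|z-i^2|\le4i+2$, $i=0,1,2,\dots$. By Cauchy's estimate, the Taylor polynomial of degree $p=\lceil\ell^2\rceil$ at $i^2$ has error at most $C2^{-p}\le\gamma/m$ on $[i^2,(i+1)^2]$.

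So each remaining Poisson law is within $\gamma/m$ of a fixed space $V_0$ of dimension at most $t(p+1)$. Replacing all of them changes their product by at most $(1+\gamma/m)^m-1\le2\gamma$.

Passing from the product to the law of the shape does not increase $\ell_1$ distances, and the result is symmetric and multilinear in the factors. For each list of rounded values, it therefore lies in a span indexed by multisets of at most $m$ basis vectors of $V_0$. There are at most $(m+1)^{t(p+1)}\le\exp(t\ell^C)$ such multisets. □

*The rule.* For a function $F$ on partitions, and a type $e$ with medium shape $s$, put
$$\theta_F(e)=\eta+\pi\big(\mu(e)F(e^+)/F(s)\big),$$
where $\pi$ projects onto $[0,4\tau]$. In each medium child, the nouns of type $e$ evenly share the weight $\theta_F(e)$.

Let $\mathcal C$ be an $\eta$-net of the $\ell_1$ ball of radius 2 in $V$, with $\ln|\mathcal C|\le\dim V\cdot\ln(5/\eta)$. Define
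$$\mathcal L(F)=\sum_e\Big[\Phi(s)\theta_F(e)-\sum_j\lambda_j(e)\ln\theta_F(e)\Big],$$
$$\tilde{\mathcal L}(F)=\sum_e\Big[\Phi(s)\theta_F(e)-\mu(e)\Phi(e^+)\ln\theta_F(e)\Big].$$
Here $e$ ranges over types with medium shape $s$, and $\lambda_j(e)$ is the value of $\lambda(e)$ in child $j$. The rule uses the first $F\in\mathcal C$, in a fixed order, that minimizes the observable quantity $\tilde{\mathcal L}$. This is leave-one-out likelihood, whose connection with Good–Turing estimation goes back to (Nádas 85).

*The selection.* Up to a term that does not depend on the choice of $F$, the cost is $E\mathcal L(F)$, even when $F$ depends on the data. For fixed $F$, (2) gives $E\mathcal L(F)=E\tilde{\mathcal L}(F)$.

Both quantities are sums of independent terms, one for each child. The terms of the $M$ ordinary children are bounded by $t^C$. The others are negligible in expectation, uniformly in $F$, by (7). By Hoeffding's inequality and a union bound, the selected $F$ costs at most
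$$t^C\sqrt{\Lambda\ln(2|\mathcal C|)}+\text{negligible}\tag{12}$$
more than any fixed $F\in\mathcal C$.

*A good fixed choice.* By Lemma 7, some $F\in\mathcal C$ has $\|F-\bar F\|_1\le2\eta$. By (2), the mean of $\lambda_i(e)$ at an ordinary position $i$, given only its own shape $s$, is
$$\theta^\circ(e)=\mu(e)\bar F(e^+)/\bar F(s)\in[0,4\tau].$$
A medium shape has at most $\tau$ types, and each shape equals $e^+$ for at most $\tau$ of the types considered. So (6) gives
$$E\sum_{i,e}|\theta_F(e)-\theta^\circ(e)|\le CM\tau^2\eta\le C\Lambda/t^4,\tag{13}$$
where the sum is over ordinary medium children and the types present in them.

Given the shapes, the arrangement of the frequencies inside each child is uniform and carries no further information about the $\lambda_i(e)$. For each $y<\tau$, apply Lemma 6 with $U$ the shape and $\psi$ the total intensity of the nouns of frequency $y$, divided by $4\tau$. By the Cauchy–Schwarz inequality,
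$$E\sum_{i,e}|\theta^*_i(e)-\theta^\circ(e)|\le4\tau^2\sqrt{\Lambda\kappa(1+\ln\Lambda)}.\tag{14}$$

Finally, $\varphi(a,b)\le C\ell|a-b|$ when $a\le4\tau$ and $b\ge\eta$. So $F$ costs at most $C\ell$ times the sum of (13) and (14), plus a negligible term. Since $\Lambda\ge1$, the main terms of (12) and (14), including this factor, are at most $\exp(t\ell^C)\Lambda^{3/4}$. This is at most $\Lambda/t^2+\exp(t\ell^{C})$ with a larger $C$, which proves Lemma 3. □

### A.5 Proof of Lemma 4

Use (F2) and fix the intensities. A seen noun costs at most $E[\lambda_x^2/Y_x+Y_x;\,Y_x\ge1]\le3\lambda_x$.

For a seen internal node $w$, let $S_w$ be the total intensity of its unseen children and let $\theta_w=m_w-1+1/k$. Since $\theta_w\ge m_w/k$,
$$\varphi(S_w,\theta_w)\le S_w\ln k+S_w^2/m_w+\theta_w .$$
We have $\sum_wS_w\le\Lambda$ and $\sum_w\theta_w\le2Y_v$. It remains to show that $E\sum_wS_w^2/m_w\le3\Lambda$.

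Expand $S_w^2$ over ordered pairs $i,j$ of children. For $j\ne i$, use $\Lambda_j\Pr(j\text{ unseen})\le\Pr(j\text{ seen})$ and $1/m\le2/(m+1)$ for $m\ge1$. As in A.1, the terms with $j\ne i$ then sum to at most $2\Lambda_i\Pr(i\text{ unseen},\,w\text{ seen})$. Over all $i$ and $w$, this gives $2E\sum_wS_w\le2\Lambda$.

The term $j=i$ is at most
$$\Lambda_i^2(e^{-\Lambda_i}-e^{-\Lambda_w})\le\sum_{x\text{ below }i}\lambda_x\int_{\Lambda_i}^{\Lambda_w}ze^{-z}\,dz .$$
Along the path above a fixed noun $x$, these intervals do not overlap. So the diagonal terms total at most $\Lambda$. □

### A.6 Summing the Costs

Assume $\tau_d\le n$. Consider a node $v$ of height $h>k$. By (F1), we may tell the oracle which of the original subtrees has been moved to $v$. It then becomes the oracle for that subtree alone. Let $\varepsilon_h\Lambda+B_h$ be the bound from the lemma used at height $h$.

If $\Lambda_v\ge\tau_h/4$, which includes the root, the nouns treated at $v$ cost at most $(\varepsilon_h+4B_h/\tau_h)\Lambda_v$.

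If $\Lambda_v<\tau_h/4$, Pool reaches $v$ only when $Y_v\ge\tau_h$. Each pooling rule gives each of its blocks a weight of at least $1/\tau_h$, and distributes at most $\tau_h(Y_v+1)$ in total. By (F2), the cost is at most
$$3\tau_h\,E[Y_v;\,Y_v\ge\tau_h]=3\tau_h\Lambda_v\Pr(Y_v\ge\tau_h-1)\le\Lambda_v/\tau_h .$$
Height $h$ therefore contributes at most $\varepsilon_h+(4B_h+1)/\tau_h$ to the regret in (1).

At a height governed by (4), the threshold $\tau=\tau_{h-1}$ is large and at least $h+1$. Hence $B_h\le5\tau^{\tau+2}\le\tau_h/\tau$, and the contribution is at most $C/\tau_{h-1}$. These contributions decrease faster than geometrically. We also have $3\tau_h^2\le\exp(3\tau_{h-1}^2)$.

*The deep setting.* If $k=d$, Lemma 4 suffices. Otherwise $d-k=\log^*n-d'-C_0$. For large $C_0$ we have $3\tau_k^2\le\exp^{(d'+C_0-1)}(1)$, and so $\tau_d\le\exp^{(\log^*n-1)}(1)<n$. By Lemma 4, the regret is at most $\ln k+C$. This proves the upper bound in (b).

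*The shallow setting.* The base rule costs at most $\sum_xE(\lambda_x-Y_x)^2/t^2=n/t^2$. Height 1 contributes at most $\ell^C/t^2$ to the regret, height 2 at most $C/t^2$, and all higher levels together at most $C/\tau_2$.

If $L$ exceeds a large constant, take $t=\lfloor L/(\ln L)^{C}\rfloor$, with $C$ so large that $3\tau_2^2\le e^L$. Then $\tau_d\le\exp^{(d-2)}(e^L)=n$, and the regret is at most $(\ln L)^{C}/L^2$. For bounded $L$, add single-child levels up to depth $\log^*n$ and use the deep setting. This proves the upper bound in (a). □

## B Proof of Proposition 2

*Proof of Lemma 5.* Put $a_1=\lceil e^L\rceil\ge3$ and $a_{h+1}=\lceil e^{a_h}\rceil$, so that $a_m\ge M_0$. Take $b_h=a_h$ as long as $a_1\cdots a_h\le M_0$. At the first failure, if there is one, take $b_h=\lfloor M_0/(b_1\cdots b_{h-1})\rfloor$, and take 1 afterwards. Then $M\in[M_0/2,M_0]$.

There are $M/(b_1\cdots b_h)$ nodes of height $h$, and each contributes a factor $b_h!$ to $|G'|$. Hence
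$$\frac{\ln|G'|}{M}\le\sum_h\frac{\ln b_h}{b_1\cdots b_{h-1}}\le L+1+\sum_{h\ge2}\frac{a_{h-1}+1}{a_1\cdots a_{h-1}}\le L+3\le4L.\qquad\square$$

*Any method.* We use Assouad's argument (see Tsybakov 09). Flipping one bit changes two intensities by $n\delta/N$, and all intensities are at least $n/(2N)$. The two laws of $Y$ thus have divergence at most $4n\delta^2/N=4$. Their total variation distance is then at most $1-e^{-4}/2$.

It follows that the average absolute error at each noun $(i,+j)$ is at least $e^{-4}\delta/(4N)$. The average $\ell_1$ error is therefore at least $e^{-4}\delta/8$. Pinsker's and Jensen's inequalities give the first claim.

*The oracle.* Fix $P=P_\sigma$, draw $g$ uniformly from $G$, and let $X_1,X_2,\dots$ be independent draws from $gP$. With exactly $m$ draws, the oracle's risk is
$$r_m=H(X_{m+1}\mid X_1^m)-H(P)=H(g\mid X_1^m)-H(g\mid X_1^{m+1}).$$
By exchangeability $r_m$ is nonincreasing, and $r_0\le\ln(3/2)$. For $m=\lceil n/4\rceil$, telescoping gives $mr_{2m}\le H(g\mid X_1^m)$. The Poisson sample has fewer than $2m$ draws with probability at most $e^{-cn}$. Hence
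$$R^*(P)\le\frac4nH(g\mid X_1^m)+e^{-cn}.\tag{15}$$

Let $p_g$ be the likelihood of $X_1^m$ under $gP$. We use the standard bound
$$H(g\mid X_1^m)=E\ln\sum_{g'}\frac{p_{g'}}{p_g}\le2E\ln\sum_{g'}\sqrt{\frac{p_{g'}}{p_g}}\le2\ln\sum_{g'\in G}\exp\Big(-\frac m2\sum_x\big(\sqrt{P(x)}-\sqrt{P(g'x)}\big)^2\Big).$$
If $g'$ changes the index of the noun $x$ by $z_x$, then $|P(x)-P(g'x)|\ge A|z_x|\delta/(2N)$. As all probabilities are at most $3/(2N)$,
$$\frac m2\big(\sqrt{P(x)}-\sqrt{P(g'x)}\big)^2\ge\frac n8\cdot\frac N6\cdot\frac{A^2z_x^2\delta^2}{4N^2}=\frac{A^2z_x^2}{192}.$$

An automorphism is determined by its action on $T'$ and the integers $z_x$. Put $\beta(A)=\ln\sum_{z\in\mathbb Z}e^{-A^2z^2/192}$. Since $M\le N/(2AL)$,
$$H(g\mid X_1^m)\le2\ln|G'|+2N\beta(A)\le N\big(4/A+2\beta(A)\big).$$
Now $\beta(A)\to0$ as $A\to\infty$. For fixed $A$, the term $e^{-cn}$ is $o(\delta^2)$, uniformly in $d$, because $L\le\ln n$. So (15) gives the second claim. □

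## C Proof of Proposition 3

Let $O$ be the orbit of the random $P$ under $G$, and let $X$ be a fresh draw from $P$. The law of $P$ is $G$-invariant. By Section 2.2, the average of $R(Q,P)-R^*(P)$ is thus at least
$$H(X\mid Y)-H(X\mid Y,O)=I(X;O\mid Y).$$
The orbit $O$ is a function of $\sigma$. Given $O$, the vector $\sigma$ takes at most $|G'|\le e^{4M}$ values.

Each chosen noun has intensity $\lambda=n/(2M)\in[1,2]$. Independently of the other pairs and of $\sigma$, a pair is fully seen with probability $p=(1-e^{-\lambda})^2>0.39$. It is half seen with probability $p'=2e^{-\lambda}(1-e^{-\lambda})>0.2$.

Let $S$ be the set of fully seen pairs. The data reveal $\sigma_S$ and nothing else about $\sigma$, because a single noun of a pair is uniformly distributed in its subtree. Put $h_i=E\,H(\sigma_i\mid\sigma_{S\setminus\{i\}},O)$, with the expectation taken over $S$. By the chain rule,
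$$p\sum_ih_i=E\sum_{i\in S}H(\sigma_i\mid\sigma_{S\setminus\{i\}},O)\le E\,H(\sigma_S\mid O)\le4M.\tag{16}$$

Let $W=(i,\sigma_i)$ if pair $i$ is half seen and $X$ is its unseen noun. Otherwise let $W$ be a null symbol. Then $W$ is a function of $X$ and $Y$. Given $Y$ and $P$, each half-seen pair is selected with probability $1/(2M)$. Therefore, by (16),
$$I(X;O\mid Y)\ge I(W;O\mid Y)=\frac{p'}{2M}\sum_i(\ln k-h_i)\ge\frac{p'}2\Big(\ln k-\frac4p\Big).$$
Since $4/p<11$ and mutual information is nonnegative, the proposition follows. □
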